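# Lossless Determinization of Randomized Schedules for Periodic Service and Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a service agent that moves among the nodes of a graph and is paid according to the time since its previous visit to the current node. Each payoff function becomes affine after at most $k$ time units. Randomized finite-memory (RFM) schedules have been proposed as a compact substitute for optimal periodic schedules, which can be exponentially long. We determine how compact they can be. Every RFM schedule with $N$ states is matched or beaten in mean payoff by a deterministic cycle of fewer than $4Nk$ moves, and this bound is optimal up to a constant factor. For tabulated payoffs and rational data, such a cycle is computable in deterministic polynomial time. A second construction removes randomization while multiplying the memory by $O(k^2)$, regardless of the number of nodes; a factor of $k/2$ can be necessary. Both existence results hold for the long-run average of any function of $k$ consecutive moves. For such objectives, we also prove a polynomial memory bound in Markov decision processes.

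## 1 Introduction

The *infinite horizon recurrent routing problem (IHRRP)* of Klaška, Kučera, Musil and Řehák [2023] models an agent who services a set of locations forever. Each service is paid according to the time since the previous service at that location, and the agent maximizes its long-run income per time unit. The payoff functions are tabulated up to a time $k$ and are affine from then on. Even approximating the optimal income is PSPACE-hard.

The remedy proposed in that work is to let the agent toss coins. A *randomized finite-memory (RFM) schedule* is a Markov chain on pairs consisting of a node and a memory state. A small chain is optimized by gradient ascent, and its random routes are then searched for a good cycle. Small randomized strategies have since been used for local stability objectives in Markov decision processes (MDPs) as well [Klaška et al., 2024a; 2024b].

**Motivation.** This approach rests on the premise that randomization can replace memory. Examples and experiments support the premise, but they do not tell us how large the saving can be. A small chain produces exponentially many routes of length $k$, and all of them influence its payoff. Could it outperform every cycle of subexponential length?

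The obvious argument does not exclude this. Closing a long random route into a cycle causes an error proportional to the magnitude of the payoffs divided by the length of the route. Payoffs are written in binary, and the PSPACE-hard instances use exponentially large penalties. So this argument needs exponentially long cycles, and even then it leaves an error.

**Our contribution.** We show that the saving is only polynomial, even when no error is allowed. Consider an RFM schedule with $N$ states and memory $M$.

1. Some periodic schedule with at most $(4N-2)k$ moves is at least as good (Theorem 1). For rational data, it can be computed in deterministic polynomial time (Theorem 6).

The bound depends neither on the magnitude of the payoffs nor on the transition probabilities. Hence, every polynomial-time algorithm producing RFM schedules can be turned into one producing periodic schedules, with no loss on any instance.

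2. Some periodic schedule with fewer than $288k^2|M|$ memory states is at least as good (Theorem 2).

Here the overhead is also independent of the number of nodes. This is our most involved result. Its cycle may differ from that of (1), and we prove only its existence.

3. The length $\Omega(Nk)$ and a memory overhead of $k/2$ can be necessary, even to retain a fixed fraction of the mean payoff (Theorem 3). Moreover, $\varepsilon$-optimal RFM schedules can require memory exponential in the number of nodes, on instances of polynomial size (Theorem 4).

Thus the largest factor by which randomization can reduce the number of states of a schedule is $\Theta(k)$.

4. The existence results in (1) and (2) hold for the long-run average of any function of $k$ consecutive moves. For such objectives in MDPs, deterministic strategies with $(4N-2)k|M|$ memory states suffice (Theorem 5).

**Example.** Take two nodes $u,v$, let every move take one time unit, and let $k\ge4$. The only nonzero payoff is $2^k$, paid for returning to $u$ after exactly $k-1$ time units. An agent choosing every next node by a fair coin earns mean payoff $1$.

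The simple cycles of this two-state chain earn nothing. Sampling fails too: a profitable cycle can be cut out of a route only if the route contains at least $k/2-1$ consecutive visits to $v$, which takes exponentially long to happen. Our algorithm finds a cycle with at most $6k$ moves and mean payoff at least $1$ in time polynomial in $k$.

### 1.1 Related Work

The closest works are [Klaška et al., 2023; 2024a; 2024b]. They exhibit randomized strategies that beat deterministic ones with the same memory. The first also bounds the length of an optimal cycle exponentially. We know of no earlier polynomial bound on the cost of lossless determinization for these objectives.

The transition frequencies of a stationary Markov chain decompose into simple cycles [Kalpazidou, 1995]. This settles $k=1$. The frequencies of longer words in any stationary process are mixtures of those of periodic sequences [Chazottes et al., 2012], but the periods obtained there can be exponential in $k$. We show that for Markov chains, periods linear in $k$ suffice.

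Trading memory for randomness has been studied in graph games [Chatterjee et al., 2004; 2014], and Main and Randour [2022] compare the expressive power of different kinds of randomized finite-memory strategies. In hypothesis testing, randomization can save an unbounded amount of memory [Hellman and Cover, 1971].

Our proofs use several standard tools: sparse vertices of transportation polytopes, conditional expectations, rounding along alternating cycles [Ageev and Sviridenko, 2004], and state elimination [Brzozowski and McCluskey, 1963]. The contraction rounds in Theorem 2 were suggested by recompression [Jeż, 2016]. Prime periods, used in Theorem 4, also force long cycles in [Ho and Ouaknine, 2015].

## 2 Mathematical Model

We assume familiarity with finite Markov chains and the ergodic theorem.

### 2.1 Service Specifications and Schedules

We recall the model of [Klaška et al., 2023]. A *service specification* consists of

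- a finite set $S$ of nodes and positive integer traversal times $\mathit{time}(v,u)$;
- a set $D\subseteq S\times S$ of moves that may be prolonged by integer waits;
- payoff functions $P_v$ satisfying $P_v(k_v+t)=d_v+t\,c_v$ for all $t\ge0$;
- a set $C$ of compulsory nodes, where $c_v=0$ for $v\notin C$.

Each $P_v$ is tabulated up to $k_v$, so $k=\max_v k_v$ is at most the encoding size.

A *schedule* is an infinite sequence of moves with their durations. Returning to $v$ after time $t$ pays $P_v(t)$. The *value* of a schedule is its limit inferior average payoff per time unit, plus $c_v$ for every $v\in C$ visited only finitely often. A schedule is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the supremum.

An *RFM schedule with memory $M$* is an irreducible Markov chain $\sigma$ on a set $B\subseteq S\times M$, together with an admissible wait for each transition. Its *size* is $N=|B|$. Almost all of its runs have the same value, which is the value of the RFM schedule.

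A *periodic schedule* repeats a finite cycle. Its *length* is the number of moves in the cycle. Its *memory* is the largest number of visits to one node in the cycle. These are the size and memory needed to represent the cycle as an RFM schedule with probabilities $0$ and $1$.

### 2.2 Window Objectives

Let $\sigma$ be an irreducible Markov chain on a finite set $B$, with invariant distribution $\pi$. A *walk* uses only transitions of positive probability, and its length is its number of steps. A *block* is a walk of length $k$. An occurrence of a block inside a walk is a *window*. The stationary distribution of blocks is
$$\mu(x_0\cdots x_k)=\pi(x_0)\prod_{i=1}^k\sigma(x_{i-1},x_i).$$

A *window objective* is a real function $f$ on blocks. Its long-run average along the chain is $\mu(f)=\sum_w\mu(w)f(w)$. For a closed walk $\gamma$ of length $|\gamma|\ge1$, let $f(\gamma)$ be the sum of $f$ over the $|\gamma|$ windows starting in one period of $\gamma\gamma\cdots$.

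Let $w,w'$ be walks of length at least $k$ such that $w'$ starts where $w$ ends. We write $F(w,w')$ for the sum of $f$ over the windows of $ww'$ whose last step lies in $w'$.

**Proposition 1.** *For every RFM schedule there is a window objective $f$ with $\mu(f)=0$ and the following property. Every closed walk $\gamma$ with $f(\gamma)\ge0$ generates a periodic schedule whose value is at least that of the RFM schedule.*

*Proof.* As in [Klaška et al., 2023, Proposition 1], put $Q_v(t)=P_v(t)-t\,c_v$. This function is constant for $t\ge k$.

Consider a periodic schedule or a typical run of the RFM schedule. If $v$ is visited, its return times add up to the elapsed time, up to a lower-order term. Replacing $P_v$ by $Q_v$ therefore subtracts $c_v$ from the mean payoff. If $v$ is not visited, it contributes $c_v$ to the value by definition. So the value is the mean $Q$-payoff plus the constant $\sum_v c_v$.

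Let $\lambda$ be the mean $Q$-payoff of the RFM schedule. For a block $w$ ending at node $v$, let $\mathit{age}(w)$ be the time since the previous occurrence of $v$ in $w$, truncated at $k$. If there is none, put $\mathit{age}(w)=k$. Every move takes at least one time unit, so $Q_v(\mathit{age}(w))$ is the true $Q$-payoff of this visit. Define
$$f(w)=Q_v(\mathit{age}(w))-\lambda\cdot(\text{duration of the last move of }w).\tag{1}$$
The ergodic theorem gives $\mu(f)=0$. The inequality $f(\gamma)\ge0$ says that the mean $Q$-payoff of $\gamma$ is at least $\lambda$. ∎

## 3 Deterministic Periodic Schedules

We now state results (1)–(3) precisely and discuss their consequences. The proofs are in Appendix A.

### 3.1 Upper Bounds

In the next two theorems, $f$ is an arbitrary window objective on the blocks of length $k\ge1$ of an irreducible Markov chain with $N$ states.

**Theorem 1.** *There is a closed walk $\gamma$ of length at most $(4N-2)k$ such that $f(\gamma)/|\gamma|\ge\mu(f)$.*

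**Theorem 2.** *There is a closed walk $\gamma$ visiting every state fewer than $288k^2$ times such that $f(\gamma)/|\gamma|\ge\mu(f)$.*

Together with Proposition 1, they give the following.

**Corollary 1.** *Every RFM schedule of size $N$ with memory $M$ is matched or exceeded in value by a periodic schedule of length at most $(4N-2)k$, and also by a periodic schedule with memory less than $288k^2|M|$.*

The theorems also have a form that does not mention any objective.

**Corollary 2.** *The distribution $\mu$ is a convex combination of the window frequency vectors of closed walks of length at most $(4N-2)k$. The same holds for closed walks visiting every state fewer than $288k^2$ times.*

Indeed, both families are finite. A hyperplane separating $\mu$ from either convex hull would be an objective contradicting the corresponding theorem. So a single random choice of a short cycle and a starting point on it reproduces the distribution of $k$ consecutive moves exactly.

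### 3.2 Lower Bounds

**Theorem 3.** *For all even $N,k\ge4$, there is a service specification with $N$ nodes and $\max_vk_v=k$, and an RFM schedule with $|M|=1$ and value $V>0$, such that the following holds for every $\kappa>0$. Every periodic schedule of value at least $\kappa V$ has length greater than $\kappa Nk/256$ and memory at least $k/2$.*

Corollary 1 also transfers lower bounds from periodic schedules to randomized ones. Klaška et al. [2023] remark that $\varepsilon$-optimal RFM schedules may need exponential memory. We obtain a proof that uses no complexity assumption.

**Theorem 4.** *Fix $\varepsilon\ge0$. For every $n\ge1$, there is a service specification with $n+1$ nodes and encoding size polynomial in $n$ in which every $\varepsilon$-optimal RFM schedule has $|M|\ge n!/(4k)$.*

## 4 Strategies in Markov Decision Processes

An *MDP* is a finite directed graph without sinks in which some vertices $v$ are *stochastic* and carry a distribution $p(v)$ on their successors. A *strategy with memory $M$* is a Markov chain on pairs $(v,m)$, where $m\in M$. It moves along edges, and at a stochastic $v$ it chooses the next vertex according to $p(v)$.

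A strategy is *deterministic* if the next pair is unique at non-stochastic vertices and is determined by the next vertex at stochastic ones. Given a real function $f$ of $k+1$ consecutive vertices, the *value* of a bottom strongly connected component (BSCC) of the chain is the long-run average of $f$ in it.

**Theorem 5.** *Let $B$ be a BSCC with $N$ states of a strategy with memory $M$. For every such $f$, some deterministic strategy with at most $(4N-2)k|M|$ memory states has a BSCC whose value is at least that of $B$.*

The objective of [Klaška et al., 2024b] has this form, up to sign. The local badness of [Klaška et al., 2024a] is a minimum of such averages over window lengths, so it is covered by fixing the best length. Both works evaluate a strategy by its best BSCC. In both, randomization therefore saves at most a factor polynomial in the size of the strategy and the window length.

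## 5 Algorithm

Let $f$ be the objective (1). A distribution on blocks is *balanced* if its first state and its last state both have distribution $\pi$. For example, $\mu$ is balanced. For a balanced $\eta$ and a block $w$ from $x$ to $y$, put
$$\mathit{score}_\eta(w)=\sum_{w'\text{ ending in }x}\frac{\eta(w')}{\pi(x)}F(w',w)+\sum_{w'\text{ starting in }y}\frac{\eta(w')}{\pi(y)}F(w,w').$$

Suppose that the agent draws its odd blocks from one balanced distribution and its even blocks from another, each time conditioned on its current state. A window meets at most two blocks, so the average of $f$ is linear in each distribution separately. Algorithm 1 makes the two distributions sparse, one after the other, and then finds the best cycle among the remaining blocks.

**Algorithm 1: Lossless determinization**

```
α ← Sparsify(μ)
β ← Sparsify(α)
G ← the graph on supp(α) ∪ supp(β) with an edge w → w' of
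    weight F(w,w') whenever w' starts where w ends
return the concatenated blocks of a simple cycle of G
    with maximal mean weight

Sparsify(η):
  for all x, y joined by a block do
    w[x,y] ← x
    repeat k times
      append to w[x,y] a feasible next state maximizing
      E_μ[ score_η(w) | w begins with w[x,y] and ends in y ]
  return a basic optimal solution ξ of the linear program
    maximize    Σ ξ(w[x,y]) · score_η(w[x,y])
    subject to  ξ is balanced and supported on the blocks w[x,y]
```

A next state is feasible if the condition has positive probability. The distribution $\mu$ is never stored explicitly.

**Theorem 6.** *Given a service specification and an RFM schedule of size $N$, both with rational data, Algorithm 1 runs in deterministic polynomial time. It returns a periodic schedule of length at most $(4N-2)k$ whose value is at least that of the RFM schedule.*

The proof is in Appendix B.

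## 6 Conclusion

In recurrent routing, randomization reduces the size of a schedule by a factor of at most $O(k)$, and this factor can be attained. Whatever value an RFM synthesis algorithm achieves can be achieved by an explicit cycle after polynomial-time postprocessing.

Two questions remain open. For memory, as opposed to size, our bounds on the overhead are $\Omega(k)$ and $O(k^2)$. For MDPs, we do not know whether the overhead can be made independent of the number of vertices.

## A Proofs

In Sections A.1 and A.2, we subtract a constant from $f$ so that $\mu(f)=0$.

### A.1 Proofs of Theorems 1 and 5

We treat both theorems together. Suppose we have a finite set of *plans*. Each plan $g$ has an initial state $x_g\in B$ and a distribution $\nu_g$ on blocks starting in $x_g$. Suppose also that some distribution $\rho$ on plans satisfies $\sum_g\rho(g)\nu_g=\mu$.

Let $q_g(y)$ be the probability that the block of $g$ ends in $y$. A distribution $\xi$ on plans is *balanced* if, for all $y\in B$,
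$$\sum_{g:\,x_g=y}\xi(g)=\pi(y),\qquad\sum_g\xi(g)q_g(y)=\pi(y).\tag{2}$$
In particular, $\rho$ is balanced. Define
$$R(g,h)=\sum_{w\text{ ending in }x_h}\ \sum_{w'}\nu_g(w)\,\nu_h(w')\,F(w,w'),$$
$$\Psi(\alpha,\beta)=\sum_{g,h}\frac{\alpha(g)\beta(h)+\beta(g)\alpha(h)}{\pi(x_h)}\,R(g,h).$$

**Lemma 1.** *We have $\Psi(\rho,\rho)=0$. There are balanced $\alpha,\beta$, each supported on at most $2N-1$ plans, with $\Psi(\alpha,\beta)\ge0$.*

*Proof.* Two consecutive blocks $w,w'$ of the stationary chain, meeting in $y$, have probability $\mu(w)\mu(w')/\pi(y)$. Hence $\Psi(\rho,\rho)=2k\,\mu(f)=0$.

The balanced distributions form the polytope of non-negative solutions of (2). The first $N$ equations and the last $N$ have the same sum, so the rank is at most $2N-1$. Every vertex therefore has at most $2N-1$ nonzero coordinates. Since $\Psi$ is bilinear, some vertex $\alpha$ satisfies $\Psi(\alpha,\rho)\ge\Psi(\rho,\rho)$. Then some vertex $\beta$ satisfies $\Psi(\alpha,\beta)\ge\Psi(\alpha,\rho)$. ∎

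A *switching rule* on a set $Z$ of plans assigns to every $g\in Z$ and $y\in B$ a plan $s_g(y)\in Z$ with initial state $y$. It generates a random walk as follows: draw a block from $\nu_g$, and if it ends in $y$, continue with the plan $s_g(y)$. The successive plans form a Markov chain on $Z$.

**Lemma 2.** *Let $\alpha,\beta$ be balanced with $\Psi(\alpha,\beta)\ge0$, and let $Z$ be the union of their supports. Some switching rule on $Z$ has a recurrent class in which the long-run average of $f$ is non-negative.*

*Proof.* Consider the following auxiliary decision process with state set $Z$. An action is a map $s\colon B\to Z$ with $x_{s(y)}=y$ for all $y$. In state $g$, this action earns $\sum_yR(g,s(y))$ and leads to $s(y)$ with probability $q_g(y)$.

Put $\zeta=(\alpha+\beta)/2$ and
$$z(g,h)=\frac{\alpha(g)\beta(h)+\beta(g)\alpha(h)}{2\pi(x_h)}.$$
By (2),
$$\sum_{h:\,x_h=y}z(g,h)=\zeta(g),\qquad\sum_gz(g,h)\,q_g(x_h)=\zeta(h).$$
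The first identity lets us define a randomized policy: in state $g$, independently for each $y$, choose $s(y)=h$ with probability $z(g,h)/\zeta(g)$. By the second identity, $\zeta$ is invariant for this policy. The expected reward under $\zeta$ is $\sum_{g,h}z(g,h)R(g,h)=\Psi(\alpha,\beta)/2\ge0$.

Every finite decision process has a memoryless deterministic policy that maximizes the expected long-run average reward from every state [Puterman, 1994, Chapter 9]. Some recurrent class of this policy thus has non-negative average reward. The policy is a switching rule. Its reward in $g$ is the conditional expectation of $F(\text{current block},\text{next block})$, given that the current plan is $g$. So its average reward is $k$ times the average of $f$. ∎

*Proof of Theorem 1.* Let the plans be the blocks themselves, with $\rho=\mu$. Lemmas 1 and 2 give a switching rule on at most $4N-2$ blocks. Each block now has a unique successor, so a recurrent class is a simple cycle of blocks. Their concatenation is the required closed walk. ∎

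*Proof of Theorem 5.* Let $\sigma$ be the given strategy restricted to $B$. A plan consists of a state $x_g$ and a table with an entry for every step $t\le k$ and every $x=(v,m)\in B$.

- If $v$ is not stochastic, the entry is a $\sigma$-successor of $x$.
- If $v$ is stochastic, the entry assigns to each $u$ with $p(v)(u)>0$ a $\sigma$-successor of $x$ of the form $(u,m')$.

Following the table for $k$ steps in the MDP defines $\nu_g$. To define $\rho$, draw $x_g$ from $\pi$ and make all choices in the table independently. Use the probabilities $\sigma(x,\cdot)$ in the first case and $\sigma(x,(u,m'))/p(v)(u)$ in the second. Every step reads a fresh entry, so $\sum_g\rho(g)\nu_g=\mu$.

Lemmas 1 and 2 give a switching rule on at most $4N-2$ plans. A deterministic strategy executes it by storing the current plan, the step number, and the current element of $M$. The states reached within the recurrent class of Lemma 2 form the required BSCC. ∎

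### A.2 Proof of Theorem 2

We first merge steps into pieces of length at least $k$, so that only adjacent pieces interact. This takes $\log_2k+O(1)$ rounds, each costing a factor of two in the number of visits. We then find a tour through the pieces with at most four visits per vertex.

**Networks.** Let $T=2^J$ be the least power of two with $T\ge3k$. Then $T<6k$.

A *network* is a nonempty finite directed multigraph without isolated vertices, whose vertices lie in $B\times\mathbb Z_T$. The second coordinate of a vertex is its *phase*. An edge $e$ from $(x,s)$ to $(y,t)$ carries a weight $z(e)>0$ and a walk from $x$ to $y$ of length $|e|\ge1$, where $s+|e|\equiv t \pmod T$. Its steps have the *indices* $s+1,\dots,s+|e|$ modulo $T$. At every vertex $a$, the incoming and outgoing weights must have the same sum, denoted by $z(a)$.

A *route* is a sequence $e_1\cdots e_r$ of consecutive edges. It carries the concatenation of their walks. If $a_i$ is the head of $e_i$, the weight of the route is
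$$\frac{z(e_1)\cdots z(e_r)}{z(a_1)\cdots z(a_{r-1})}.$$
A window *spans* the route if its first step is in $e_1$ and its last step is in $e_r$. Define
$$\mathrm{val}=\sum_{\text{routes }\omega}\mathrm{weight}(\omega)\sum_{w\text{ spanning }\omega}f(w).$$
Only routes with at most $k$ edges contribute. A *tour* is a closed route. Its *visits* are the junctions between cyclically consecutive edges.

**Lemma 3.** *Let $E'$ be a set of edges such that no vertex is both a tail and a head of edges in $E'$. Suppose that no route spanned by a window contains two occurrences of edges from $E'$. Then we can reweight and delete edges of $E'$ so that the remaining ones form an undirected forest, every $z(a)$ is unchanged, and $\mathrm{val}$ does not decrease.*

*Proof.* Take an undirected cycle in $E'$, where two parallel edges count as a cycle. It alternates between tails and heads. Add $+\theta$ and $-\theta$ alternately to its weights. All $z(a)$ stay the same, and $\mathrm{val}$ is affine in $\theta$ by the second assumption. Move $\theta$ in a direction in which $\mathrm{val}$ does not decrease until some weight becomes zero. Delete the edges of weight zero and repeat. ∎

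**Contraction.** Let $e$ be an edge from $a$ to $b\ne a$, and let $p=z(e)/z(a)$. To *contract $e$ at its tail*, delete $e$ and replace every edge $d$ entering $a$ by two edges:

- the concatenation $de$, with weight $p\,z(d)$;
- the edge $d$ itself, with weight $(1-p)z(d)$.

Discard edges of weight zero and isolated vertices. The result is a network in which $a$ has weight $(1-p)z(a)$ and the other vertex weights are unchanged. Contraction at the head is the mirror image.

**Lemma 4.** *Contraction preserves $\mathrm{val}$.*

*Proof.* The definition of $\mathrm{val}$ is symmetric under time reversal, so consider contraction at the tail. Scale the old edge weights so that they sum to one. Route weights are then the probabilities of a two-sided stationary Markov chain on edges. The old value is the expected sum of $f$ over windows, per position of this chain.

Glue every occurrence of $e$ to the preceding edge, which is not $e$. This cuts the same random walk into edges of the new network. A new route begins at a given position exactly when its expansion begins there and, if it ends in $a$, is not followed by $e$.

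The probability of this event equals the new weight of the route. Indeed, a glued edge contributes $z(d)z(e)/z(a)$, as before. The factor $1-p$ of an unglued edge entering $a$ cancels against the new weight of $a$, unless that edge is last.

Every window spans exactly one route in each of the two cuttings. By stationarity, the new value is therefore the same expected sum per position. ∎

**Lemma 5.** *Suppose that a network has $\mathrm{val}\ge0$ and all its edges have length at least $k$. Then it has a tour $\gamma$ with $f(\gamma)\ge0$ that visits every vertex at most four times.*

*Proof.* In such a network, a window meets at most two edges. Hence
$$\mathrm{val}=\sum_a\ \sum_{d\text{ entering }a}\ \sum_{e\text{ leaving }a}\frac{z(d)z(e)}{z(a)}F(d,e).\tag{3}$$
Likewise, $f(\gamma)$ is the sum of $F$ over the cyclically consecutive pairs of edges of $\gamma$.

Call the edges of the given network *original*. We eliminate vertices one at a time and maintain three properties:

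- $\mathrm{val}\ge0$;
- every current edge is a route of original edges whose inner vertices have been eliminated;
- for every eliminated vertex, at most four original edges leaving it occur in current edges.

*Choosing a vertex.* Let $h$ vertices remain, and suppose there are at least $4h$ non-loop edges. A uniformly random bipartition directs each of them from the first part to the second with probability $1/4$. So for some bipartition, the set $E'$ of these edges has at least $h$ elements and is not a forest. No two edges of $E'$ are consecutive, so Lemma 3 applies and deletes an edge. After repeating this, fewer than $4h$ non-loop edges remain. Some vertex $a$ then has at most three outgoing non-loop edges.

Let $I$ and $O$ be the sets of non-loop edges entering and leaving $a$, and let $\Lambda$ be the set of loops at $a$. Write $z_I,z_O,z_\Lambda$ for their total weights. Then $z_I=z_O$ and $z(a)=z_I+z_\Lambda$.

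*Stopping.* Suppose that $\Lambda\ne\emptyset$ and the terms of (3) with $d,e\in\Lambda$ have non-negative sum. Then $F(l,l')+F(l',l)\ge0$ for some $l,l'\in\Lambda$. We stop with the tour $ll'$.

*Eliminating $a$.* Otherwise, those terms are absent or have negative sum. If $I=\emptyset$, delete $a$ and its loops. The rest has positive value and is therefore nonempty.

Now let $I\ne\emptyset$. If $\Lambda\ne\emptyset$, choose $l\in\Lambda$ maximizing
$$H(l)=\sum_{d\in I}z(d)F(d,l)+\sum_{e\in O}z(e)F(l,e).$$
Delete $a$ and its edges. For all $d\in I$ and $e\in O$, add the edges
$$de\ \text{ with weight }\ \frac{z(d)z(e)}{z(a)},\qquad dle\ \text{ with weight }\ \frac{z(d)z(e)\,z_\Lambda}{z(a)\,z_I}.$$
The second kind is omitted if $\Lambda=\emptyset$.

The new edges beginning with $d$ have total weight $z(d)$, and those ending with $e$ have total weight $z(e)$. So we obtain a network. Expand its value into terms for consecutive pairs of old edges. The pairs meeting at vertices other than $a$, and the pairs in $I\times O$, contribute as before.

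The pairs in $I\times\Lambda$ and $\Lambda\times O$ used to contribute $\sum_{l'\in\Lambda}z(l')H(l')/z(a)$. They now contribute $z_\Lambda H(l)/z(a)$, which is at least as much. The pairs in $\Lambda\times\Lambda$ have disappeared. Thus $\mathrm{val}$ does not decrease.

Before this step, an original edge leaving $a$ could occur only at the beginning of an edge in $O\cup\Lambda$. We retain only $O$ and $l$, so at most four such original edges survive. All three properties are preserved.

*Extracting the tour.* The network shrinks but never becomes empty, so the process stops. Expand the final tour $ll'$ into original edges. It has non-negative total $f$ and uses at most four distinct edges leaving each vertex.

If an edge occurs twice, split the tour at these two occurrences into two shorter tours. This preserves the multiset of consecutive pairs, so one of the two has non-negative total $f$. Repeat until no edge occurs twice. ∎

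*Proof of Theorem 2.* Start with the network on $B\times\mathbb Z_T$ that has a one-step edge $(x,t)\to(y,t+1)$ of weight $\pi(x)\sigma(x,y)$ whenever $\sigma(x,y)>0$. Its value is $T\mu(f)=0$.

Call an edge *short* if its length is less than $k$. We perform rounds $j=0,\dots,J$, with the following invariant before round $j$:

> Every short edge has a step whose index is divisible by $2^j$.

This holds trivially for $j=0$.

*Bad edges.* In round $j<J$, an edge is *bad* if it is short and has no step with index divisible by $2^{j+1}$. In round $J$, every short edge is bad. In both cases, a bad edge has exactly one step with index divisible by $2^j$. Call that index $c$ its *center*.

For $j<J$, the center is an odd multiple of $2^j$. The tail has its phase in $[c-2^j,c-1]$, and the head in $[c,c+2^j-1]$. As $c$ varies, all these intervals are pairwise disjoint. For $j=J$, we have $c=0$, and the phases lie in the disjoint intervals $[-k,-1]$ and $[0,k-1]$.

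Consequently, no vertex is both a tail and a head of bad edges. Also, bad edges with different centers share no vertex.

*Making a forest.* Consider two occurrences of bad edges with the same center in a route. Their central steps are at least $T\ge3k$ apart, and both edges are short. So no window meets both. Apply Lemma 3 separately for each center. The remaining bad edges form a forest.

*Contracting it.* Root every tree, and let each edge be *owned* by its endpoint farther from the root. Every vertex owns at most one edge. Contract the bad edges one after another, each at its owner.

Contraction at a tail $a$ modifies only the edges entering $a$, and none of those is bad. The same holds symmetrically at heads. So the bad edges awaiting contraction are unaffected.

Bad edges are never consecutive. Hence each resulting edge consists of exactly one non-bad edge, possibly preceded by a bad edge owned by its head, and possibly followed by a bad edge owned by its tail. This proves the invariant for the next round. After round $J$, no short edge remains. By Lemmas 3 and 4, the value is still non-negative.

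*Counting visits.* Take a tour of the network after some round, with at most $K$ visits per vertex. Expand it into a tour of the network before that round. The two tours carry the same walk.

An additional visit to a vertex $a$ lies inside a new edge. It is therefore an end of an occurrence of the unique bad edge owned by $a$. The other end of this occurrence is an end of the new edge, and hence a visit of the unexpanded tour to the parent of $a$. Different additional visits to $a$ give different visits to the parent. So the expanded tour has at most $2K$ visits per vertex.

Apply Lemma 5 to the final network and expand its tour through all $J+1$ rounds. We obtain a tour $\gamma$ of the initial network with $f(\gamma)\ge0$ and at most $4\cdot2^{J+1}=8T$ visits per vertex. Every state of $B$ corresponds to $T$ vertices, so it is visited at most $8T^2<288k^2$ times. ∎

### A.3 Proof of Theorem 3

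Write $N=2n$ and $k=2r+2$. The nodes are $u_i,v_i$ for $i\in\mathbb Z_n$, and $C=D=\emptyset$. The traversal times are as follows:

- the *local* moves $u_i\to v_i$, $v_i\to v_i$ and $v_i\to u_i$ take time $1$;
- the *ring* moves $u_i\to u_{i+1}$ take time $k$;
- all other moves take time $nk$.

Put $P_{u_i}(t)=1$ for $r+2\le t<k$ and $P_{v_i}(2)=-1$. All other payoffs are zero. An *excursion* is a sequence of local moves $u_i,v_i,\dots,v_i,u_i$. Positive payoffs are earned exactly by the excursions with at least $r$ and fewer than $2r$ self-loops.

*The RFM schedule.* At $u_i$, move to $v_i$ with probability $1/8$ and to $u_{i+1}$ otherwise. At $v_i$, stay with probability $\theta=2^{-1/r}$ and return to $u_i$ otherwise.

An excursion is paid with probability $\theta^r-\theta^{2r}=1/4$. Its expected duration is $2+1/(2^{1/r}-1)\le2+r/\ln2<k$.

Let $X$ be the number of excursions between two consecutive ring moves. Then $\mathbb EX=1/7$. The penalty is paid $\max\{X-1,0\}$ times, which has expectation $1/7-1/8=1/56$. Per ring move, the expected payoff is thus $1/28-1/56=1/56$, and the expected time is at most $8k/7$. Hence $V\ge1/(64k)$.

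*Periodic schedules.* Consider a cycle of length $L$ and positive value. If it used only local moves, every visit to $u_i$ would be followed by a penalty at $v_i$, and its value would be at most zero. So it contains either a move of time $nk$ or all $n$ ring moves. In both cases, its duration is at least $nk$.

Paid excursions have disjoint sets of moves, and each has more than $k/2$ moves. The value is therefore less than $2L/(nk^2)$. If it is at least $\kappa V$, then $L>\kappa nk/128=\kappa Nk/256$. Finally, the cycle contains a paid excursion, which visits some $v_i$ at least $r+1=k/2$ times. ∎

### A.4 Proof of Theorem 4

Let $p_1,\dots,p_n$ be the first $n$ primes, and let $\Pi\ge(n+1)!$ be their product. Put $a_i=np_i$ and $W=(\lfloor\varepsilon\rfloor+1)\Pi$.

The nodes are $0,\dots,n$, every move takes one time unit, and $C=D=\emptyset$. The only nonzero payoffs are $P_i(a_i)=Wa_i$ for $i\ge1$. Thus $k=np_n+1$, and the encoding size is polynomial in $n$.

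Visit node $i\ge1$ at the times congruent to $i$ modulo $a_i$, and visit node $0$ otherwise. There are no conflicts, because different nodes $i\ge1$ use different residues modulo $n$. This schedule has value $nW$.

Now take a cycle of length $L<\Pi$. Node $i$ contributes at most $Wa_i\lfloor L/a_i\rfloor/L\le W$ to its value. Some $a_i$ does not divide $L$, and that node contributes at most $W(L-1)/L$. The value is therefore at most $nW-W/L<nW-\varepsilon$.

By Corollary 1, an $\varepsilon$-optimal RFM schedule satisfies $4Nk\ge\Pi$. Since $N\le(n+1)|M|$, we get $|M|\ge n!/(4k)$. ∎

## B Algorithm Details

*Proof of Theorem 6.* We use Section A.1 with blocks as plans. Then $\Psi(\xi,\eta)=\sum_w\xi(w)\,\mathit{score}_\eta(w)$.

**Correctness.** In Sparsify, appending the best feasible state never decreases the conditional expectation. So the score of $w[x,y]$ is at least the $\mu$-average score of the blocks from $x$ to $y$. Giving $w[x,y]$ the mass $\pi(x)\sigma^k(x,y)$ is therefore a feasible solution of the linear program, with objective at least $\Psi(\mu,\eta)$.

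It follows that the returned $\xi$ satisfies $\Psi(\xi,\eta)\ge\Psi(\mu,\eta)$. As a basic solution of (2), it has at most $2N-1$ nonzero coordinates. Since $\Psi$ is symmetric,
$$\Psi(\beta,\alpha)\ge\Psi(\mu,\alpha)=\Psi(\alpha,\mu)\ge\Psi(\mu,\mu)=0.$$
By Lemma 2, the graph $G$ contains a simple cycle of non-negative weight. It has at most $4N-2$ vertices, and Proposition 1 gives the claimed value.

**Running time.** The distribution $\pi$ is obtained from a linear system. Each required conditional expectation is a sum of two expectations of $F$ along a walk of length $2k$. One half of this walk follows $\mu$, subject to a prescribed prefix and last state. The other half follows $\eta$. If $\eta=\mu$, the whole walk follows the stationary chain. If $\eta=\alpha$, we sum over its at most $2N-1$ blocks.

For each node $v$, run a forward recursion over the triples
$$(\text{position},\ \text{current state},\ \text{time since the last visit to }v\text{, truncated at }k).$$
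The last coordinate equals $k$ until $v$ is first seen, and walks violating the prescribed states are discarded. There are $O(Nk^2)$ triples. Their probabilities give the expected $Q$-payoffs at $v$, the expected durations, and the probability of the condition. Summing over $v$ and using (1) gives the conditional expectation. The number $\lambda$ is computed beforehand by the same recursion.

The recursions have depth at most $2k$, and $k$ is bounded by the encoding size, so all numbers have polynomial bit length. It remains to solve two linear programs with at most $N^2$ variables and to find one cycle of maximal mean weight [Karp, 1978]. All of this takes polynomial time. ∎
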